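\documentclass{article}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\eps}{\varepsilon}

\title{A Constant-Factor Approximation for Collaborative Delivery with Returning Drones and Monotone Asymmetric Travel Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fleet of unit-capacity drones, each with its own depot, must deliver a set of packages with minimum total travel time. We let every drone have its own \emph{asymmetric} metric of travel times. We assume that the drones return to their depots and that the metrics are monotone: the drones can be ordered so that each is at least as fast as the next on every trip. Under these two assumptions we give a polynomial-time constant-factor approximation algorithm, with or without handovers. The constant does not depend on the number of drones, their speeds, or the amount of asymmetry. In particular, we obtain a constant factor for the monotone multi-depot heterogeneous asymmetric traveling salesman problem. Our main result is a deterministic rounding algorithm showing that the configuration LP of the problem has constant integrality gap. To solve the LP approximately, we use a recent constant-factor algorithm for directed $k$-Tour. Neither assumption can be dropped unless $\mathrm P=\mathrm{NP}$.
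\end{abstract}

\section{Introduction}\label{sec:intro}

When drones of different speeds are stationed at different depots, a planner has to decide where to use a slow drone that is nearby and where to bring in a fast one from far away. The Min-Sum Collaborative Delivery (Min-Sum CD) problem models this decision. Each package has a source and a destination, a drone holds one package at a time, and the sum of the drones' travel times is to be minimized. Erlebach, Luo and Zhang~\cite{ELZ} proved that forbidding handovers costs at most a factor of $3$, and gave a $12$-approximation for the problem without handovers. In their model, travel time is a symmetric distance divided by the speed of the drone.

Flight times are seldom symmetric. Flying against the wind takes longer than flying with it, and the same headwind delays a slow drone proportionally more than a fast one. What remains true in any stationary wind field is that a drone with a higher top airspeed can imitate one with a lower top airspeed. We therefore give each drone $j$ an arbitrary directed metric $d_j$, subject only to $d_1\le d_2\le\dots\le d_k$. The methods for the symmetric problem grow trees and then double their edges, so they do not apply here. Already for one drone that returns to its depot, the problem contains the asymmetric traveling salesman problem (ATSP).

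Heterogeneous vehicles with symmetric costs admit a constant factor~\cite{RRBS,ELZ}. So do identical vehicles with asymmetric costs~\cite{STV,CT}. For the two difficulties together, we know only of generic covering arguments, whose loss grows with the number of packages or with the size of the fleet.

This paper makes three contributions. (1) For returning drones with monotone asymmetric travel times, forbidding handovers costs at most a factor of $2$ (Theorem~\ref{thm:preempt}). (2) Under the same assumptions, every fractional cover of the packages by closed routes can be rounded in polynomial time with constant loss (Theorem~\ref{thm:round}). This is our main contribution. Together with the directed $k$-Tour algorithm of~\cite{kTour}, it gives a constant-factor approximation for any number of drones, depots and metrics (Theorem~\ref{thm:main}). (3) Both assumptions are needed. If the drones may stop anywhere, the asymmetric problem is NP-hard to approximate even within exponential factors, already for two speeds (Theorem~\ref{thm:open}). Without monotonicity, the problem contains Set Cover.

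The obstacle in (2) is that an ATSP algorithm recombines pieces of many fractional routes. The resulting tour may use an arc that is cheap only for a fast drone, while no fast drone is anywhere near it. We avoid this by splitting the routes through each package into a faster and a slower half. The slower halves define clusters and pay for tours in them, and the faster halves supply drones to fly these tours. A cluster need not be well connected. The key lemma shows that if it is not, then almost every route that leaves it is well connected to almost all of it. A cheap sample of routes therefore lets us serve so many packages that the others have a fractional cover of half the original cost, and we repeat.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} defines the problem and states the results we use. Section~\ref{sec:preempt} removes handovers. Section~\ref{sec:main} contains the approximation algorithm, Section~\ref{sec:hard} the hardness results, and Section~\ref{sec:concl} some open questions.

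\subsection{Related Work}\label{sec:related}

\paragraph{Collaborative Delivery.}
B\"artschi et al.~\cite{Bartschi} studied delivery in undirected graphs by agents with different costs $w_i$ per unit distance. They proved that collaboration saves at most a factor of $2$, and gave a $(4\max w_i/w_j)$-approximation for unit capacities. The ratio in~\cite{ELZ} is independent of the speeds. In both papers the agents need not return. For symmetric costs, returning at most doubles the cost, so our result also gives a constant factor in their setting, although a much larger one.

\paragraph{Heterogeneous TSP.}
The monotonicity assumption is that of Rathinam et al.~\cite{RRBS}. They gave a primal-dual $2$-approximation for the multi-depot heterogeneous TSP with monotone symmetric costs, on which the algorithm of~\cite{ELZ} builds. G{\o}rtz et al.~\cite{GMNR} obtained a constant factor for the makespan objective with different speeds, symmetric distances and one depot.

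\paragraph{Asymmetric Routing.}
Svensson, Tarnawski and V\'egh~\cite{STV} gave the first constant-factor approximation for ATSP, and Traub and Vygen~\cite{TV} improved the ratio. For many depots and identical vehicles, Friggstad~\cite{Friggstad} gave a logarithmic ratio, which Christalla and Traub~\cite{CT} recently improved to $12+2\sqrt2+\eps$. Their multi-depot problem is the case of ours in which all metrics coincide. For directed orienteering and directed $k$-Tour, the polylogarithmic ratios of~\cite{NR,BC} were recently replaced by constants~\cite{kTour}. Using the latter inside the greedy set cover algorithm gives an $O(\log m)$-approximation for our problem with $m$ packages.

\paragraph{Techniques.}
Splitting a fractional assignment at its median is the filtering idea of Lin and Vitter~\cite{LV}. Minimal sets with a small cut are a standard tool in connectivity and source location problems~\cite{NI}. We solve the LP by the usual multiplicative weights method~\cite{GK}.

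\section{Preliminaries}\label{sec:prelim}

A \emph{directed metric} on a finite set is a nonnegative function $d$ on ordered pairs with $d(u,u)=0$ and $d(u,w)\le d(u,v)+d(v,w)$. Directed metrics $d_1,\dots,d_k$ on the same set are \emph{monotone} if $d_1(u,v)\le\dots\le d_k(u,v)$ for all $u,v$. Thus a smaller index means a faster drone. All numbers are rational and encoded in binary.

\begin{definition}[Asymmetric Min-Sum CD]
The input consists of a finite set $X$ of locations, monotone directed metrics $d_1,\dots,d_k$ on $X$, depots $r_1,\dots,r_k\in X$, and $m\ge1$ packages $(s_i,t_i)\in X^2$. Drone $j$ starts and ends at $r_j$, needs time $d_j(u,v)$ to fly from $u$ to $v$, and holds at most one package at a time. Package $i$ must be picked up at $s_i$ and brought to $t_i$. The cost of a schedule is the sum of the flight times of the drones.
\end{definition}

\begin{definition}[Preemption]
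A \emph{preemptive} schedule may leave a package at any location, where any drone may collect it later. In a \emph{non-preemptive} schedule, one drone takes the package directly from its source to its destination.
\end{definition}

The objective in~\cite{ELZ} also counts the time spent waiting for handovers. The schedules we construct never wait, so our results hold under either convention.

A \emph{circulation} on a set $V$ is a nonnegative vector $x$ on the ordered pairs of $V$ whose inflow equals its outflow at every vertex. We write $x(\delta^+(S))$ for its total value on arcs leaving $S$. This value is the same for $S$ and $V\setminus S$. For a closed walk $T$, the circulation $\chi^T$ counts how often $T$ uses each arc. We put $c(x)=\sum_{u,v}c(u,v)x(u,v)$. We use three known results.

\begin{lemma}[ATSP~\cite{STV,TV}]\label{lem:atsp}
There are a constant $\alpha\ge1$ and a deterministic polynomial-time algorithm that, given a directed metric $c$ on $N$, finds a closed walk through all of $N$ of cost at most $\alpha\,c(x)$ for every circulation $x$ on $N$ with $x(\delta^+(S))\ge1$ for all $\emptyset\ne S\subsetneq N$. One can take $\alpha=23$.
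\end{lemma}

\begin{lemma}[Splitting Off~\cite{Frank,Jackson}]\label{lem:split}
Let $v$ be a vertex of a directed multigraph in which every in-degree equals the corresponding out-degree. The arcs entering $v$ can be paired with those leaving $v$ so that replacing each pair $(u,v),(v,w)$ by $(u,w)$ preserves the arc-connectivity between any two other vertices.
\end{lemma}

\begin{lemma}[Directed $k$-Tour~\cite{kTour}]\label{lem:ktour}
For some constant $\gamma$ there is a polynomial-time $\gamma$-approximation algorithm for the following problem: given a directed metric, a root $r$ and an integer $q$, find a cheapest closed walk through $r$ that visits at least $q$ distinct vertices.
\end{lemma}

We allow the algorithm of Lemma~\ref{lem:ktour} to be randomized. In that case we repeat each call, so that all calls succeed with high probability. Everything else in this paper is deterministic. The first two lemmas are used in the following form.

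\begin{corollary}\label{cor:atsp}
Let $c$ be a directed metric on $V$, let $\emptyset\ne N\subseteq V$, and let $x$ be a rational circulation on $V$ with $x(\delta^+(S))\ge1$ for every $S$ that separates two vertices of $N$. A closed walk through $N$ of cost at most $\alpha\,c(x)$ can be found in polynomial time.
\end{corollary}

\begin{proof}
Run the algorithm of Lemma~\ref{lem:atsp} on $N$. For the analysis, scale $x$ to an integer vector, remove the vertices outside $N$ by Lemma~\ref{lem:split}, and scale back. The resulting circulation on $N$ satisfies the cut constraints of Lemma~\ref{lem:atsp}. By the triangle inequality it costs at most $c(x)$.
\end{proof}

\section{From Preemptive to Non-preemptive Round Trips}\label{sec:preempt}

The symmetric arguments in~\cite{Bartschi,ELZ} let a drone retrace a path backwards. We use a second forward copy of the routes instead.

\begin{theorem}\label{thm:preempt}
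For every preemptive schedule for Asymmetric Min-Sum CD there is a non-preemptive schedule of at most twice its cost.
\end{theorem}

\begin{proof}
Form the multigraph union of the closed walks flown by the drones. Let $H$ be a connected component, and let $j$ be the smallest index of a drone whose walk lies in $H$. By monotonicity, $d_j(H)$ is at most the total flight time of the drones in $H$.

Every package with its source in $H$ moves along a trail in $H$. These trails are arc-disjoint because the drones have unit capacity. Obtain $H'$ from $H$ by replacing the trail of each package $i$ by the single arc $(s_i,t_i)$. In $H'$, in-degrees still equal out-degrees, and $d_j(H')\le d_j(H)$. The multigraph union of $H$ and $H'$ is connected, so it has an Euler tour starting at $r_j$. Drone $j$ flies this tour and carries each package on its arc of $H'$, in time at most $2d_j(H)$. Do this for every component.
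\end{proof}

\section{Non-preemptive Asymmetric Min-Sum CD}\label{sec:main}

We first turn packages into vertices (Section~\ref{sec:reduce}) and compute a fractional solution (Section~\ref{sec:lp}). We then analyze its structure (Section~\ref{sec:clusters}) and round it (Section~\ref{sec:round}).

\subsection{Reduction to a Route Cover Problem}\label{sec:reduce}

\begin{definition}[Route Cover Problem]
We are given monotone directed metrics $c_1,\dots,c_k$ on a set $V$, depots $r_1,\dots,r_k\in V$, and a set $U\subseteq V$ of clients. A \emph{route} $T$ consists of a drone $j(T)$ and a closed walk through $r_{j(T)}$. Its cost $c(T)$ is the length of the walk under $c_{j(T)}$. The goal is to find routes of minimum total cost that together visit all clients.
\end{definition}

Routes of the same drone can be concatenated. So this is the multi-depot heterogeneous ATSP with monotone costs.

\begin{lemma}\label{lem:reduce}
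Non-preemptive Asymmetric Min-Sum CD reduces to the Route Cover Problem with $m$ clients, without loss in the approximation ratio.
\end{lemma}

\begin{proof}
Create a client for each package. For each drone $j$ create a depot vertex, viewed as a package with source and destination $r_j$. For $u\ne v$ put
\[
c_j(u,v)=d_j(t_u,s_v)+d_j(s_v,t_v).
\]
These functions inherit monotonicity and the triangle inequality from the $d_j$. The delivery order of a drone defines a route whose cost is at most its flight time. Conversely, a drone can fly a route in time equal to its cost and deliver every package on it. If a package occurs more than once, we carry it on one occurrence and fly empty on the others.
\end{proof}

\subsection{LP Relaxation}\label{sec:lp}

A \emph{fractional cover} of $U$ is an explicitly listed family of routes with weights $z_T>0$ such that
\[
\sum_{T\ni v}z_T\ge1\qquad\text{for all }v\in U.
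\]
Its cost is $Z=\sum_Tz_Tc(T)$. Minimizing $Z$ is the \emph{configuration LP}. The \emph{weight} of a family of routes is the sum of their values $z_T$, and its \emph{fractional cost} is the sum of their values $z_Tc(T)$. Let $\OPT$ be the optimal cost of the Route Cover instance, and let $m=|U|$.

\begin{lemma}\label{lem:lp}
A fractional cover of cost at most $6\gamma\,\OPT$ can be computed in polynomial time, using the algorithm of Lemma~\ref{lem:ktour}.
\end{lemma}

\begin{proof}
For numbers attached to clients, the value of a route is their sum over the distinct clients it visits. Suppose that the clients have prizes $\pi_v\ge0$ with total $\Pi>0$. We first show how to find a route $T$ with
\begin{equation}\label{eq:oracle}
\pi(T)>0\qquad\text{and}\qquad c(T)\le2\gamma\,\OPT\cdot\pi(T)/\Pi .
\end{equation}
Put $n_v=\lfloor2m\pi_v/\Pi\rfloor$, so that $m\le n(U)\le2m$. The routes of an optimal solution cover $U$. Hence one of them, $T^*$, has $n(T^*)\ge1$ and $c(T^*)/n(T^*)\le\OPT/m$. For each drone $j$, form the metric on $r_j$ and $n_v$ co-located copies of each client $v$. Apply Lemma~\ref{lem:ktour} to it with each $q\in\{2,\dots,n(U)+1\}$. Among all routes found, keep the one minimizing $c(T)/n(T)$. This ratio is at most $\gamma\,\OPT/m$. Since $n(T)\le2m\pi(T)/\Pi$, we get~\eqref{eq:oracle}.

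Now let $L=\lceil\log_2m\rceil+1$, and choose routes one at a time by~\eqref{eq:oracle}. A client lying on $a$ of the routes chosen so far has prize $2^{-a}$ if $a<L$, and prize $0$ otherwise. After at most $mL$ steps all prizes are zero. Giving each chosen route weight $1/L$ then yields a fractional cover.

A step lowers the total prize from $\Pi$ to some $\Pi'\le\Pi-\pi(T)/2$. In every step but the last we therefore have
\[
c(T)\le4\gamma\,\OPT\,(1-\Pi'/\Pi)\le4\gamma\,\OPT\ln(\Pi/\Pi').
\]
The last step costs at most $2\gamma\,\OPT$. The total prize starts at $m\le2^{L-1}$ and is at least $2^{-(L-1)}$ before the last step. So the chosen routes cost at most $(8(L-1)\ln2+2)\gamma\,\OPT\le6L\gamma\,\OPT$.
\end{proof}

\subsection{Clusters and Bridges}\label{sec:clusters}

Fix any fractional cover $z$ of $U$, of cost $Z$, and put $\eps=1/1120$.

\paragraph{Median Drones}
For a client $v$, let $\mu(v)$ be the smallest index such that the routes $T\ni v$ with $j(T)\le\mu(v)$ have weight at least $1/2$. We call these the \emph{fast routes} of $v$. The \emph{trace} of a route $T$ is
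\[
V_T=\{v\in U:\ v\text{ lies on }T\text{ and }\mu(v)\le j(T)\}.
\]
The routes $T\ni v$ with $j(T)<\mu(v)$ have weight less than $1/2$. Hence the routes whose trace contains $v$ have weight more than $1/2$.

\paragraph{Clusters}
For $Y\subseteq W\subseteq U$, let $b_W(Y)$ be the weight of the routes whose trace meets both $Y$ and $W\setminus Y$. Algorithm~\ref{alg:clusters} partitions $U$ into \emph{clusters}. It gives each cluster $C$ a set $\In(C)$ of \emph{inner routes} and a set $\Out(C)$ of \emph{outer routes}.

\begin{algorithm}[ht]
\caption{Constructing clusters}\label{alg:clusters}
\begin{algorithmic}[1]
\State $W\gets U$.
\While{$W\ne\emptyset$}
\State Choose an inclusion-wise minimal nonempty $C\subseteq W$ with $b_W(C)<1/8$.
\State $\In(C)\gets\{T:\emptyset\ne V_T\cap W\subseteq C\}$.
\State $\Out(C)\gets\{T:V_T\text{ meets both }C\text{ and }W\setminus C\}$.
\State $W\gets W\setminus C$.
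\EndWhile
\end{algorithmic}
\end{algorithm}

The set in Line~3 exists because $b_W(W)=0$. To find it, start with $C=W$. For all distinct $u,u'\in C$, minimize $b_W(Y)$ subject to $u\in Y\subseteq C\setminus\{u'\}$, which is a minimum cut problem in a hypergraph. If some minimum is below $1/8$, replace $C$ by the minimizer and repeat.

Let $Z_C$ be the fractional cost of $\In(C)$. A route can be outer for many clusters. It is inner for at most one, since afterwards its trace misses $W$. Therefore
\begin{equation}\label{eq:sum}
\sum_CZ_C\le Z.
\end{equation}

The \emph{head} $h_C$ is a client of $C$ with the smallest value of $\mu$, and we write $\mu_C=\mu(h_C)$. Shortcut each $T\in\In(C)$ to a cycle $Q_T$ on $V_T\cap C$; a cycle on one vertex has no arcs. Define
\[
f_C=\sum_{T\in\In(C)}z_T\chi^{Q_T},\qquad g_C(Y)=f_C(\delta^+(Y))\quad(Y\subseteq C).
\]
Since $f_C$ is a circulation on $C$, the function $g_C$ is the cut function of the undirected graph $G_C$ on $C$ with capacities $(f_C(u,v)+f_C(v,u))/2$.

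\begin{observation}\label{obs:cluster}
Every cluster $C$ has the following properties.
\begin{enumerate}
\item Every $T\in\In(C)\cup\Out(C)$ has $j(T)\ge\mu_C$. In particular, $c_j(f_C)\le Z_C$ for all $j\le\mu_C$.
\item For every $v\in C$, the inner routes whose trace contains $v$ have weight more than $3/8$.
\item For every $\emptyset\ne Y\subsetneq C$, the outer routes whose trace meets $Y$ have weight at least $1/8-g_C(Y)$. Those whose trace misses $Y$ have weight less than $g_C(Y)$.
\end{enumerate}
\end{observation}

\begin{proof}
The inner and outer routes are exactly the routes whose trace meets $C$, and $\Out(C)$ has weight less than $1/8$.

For (1), any $v\in V_T\cap C$ gives $j(T)\ge\mu(v)\ge\mu_C$. The cost bound follows from monotonicity and the triangle inequality. For (2), the routes whose trace contains $v$ have weight more than $1/2$, of which less than $1/8$ is outer.

For (3), let $W$ be the set from which $C$ was chosen. By minimality, $b_W(Y)\ge1/8$. If an inner route $T$ is counted in $b_W(Y)$, then $Q_T$ meets both $Y$ and $C\setminus Y$. So the inner routes contribute at most $g_C(Y)$, and the rest comes from outer routes whose trace meets $Y$. Subtracting from the weight of $\Out(C)$ gives the last claim.
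\end{proof}

\paragraph{Bridges}
Call $C$ \emph{solid} if $g_C(Y)\ge2\eps$ for all $\emptyset\ne Y\subsetneq C$, and \emph{loose} otherwise. The inner routes of a solid cluster can pay for a tour through it, by Corollary~\ref{cor:atsp}. A loose cluster needs the help of an outer route. The \emph{reach} of $T\in\Out(C)$ is
\[
R_C(T)=\{v\in C:\ g_C(A)\ge\eps\text{ for all }A\text{ with }v\in A\subseteq C\setminus V_T\}.
\]
It consists of $V_T\cap C$ and the vertices that can send $\eps$ units of flow to $V_T\cap C$ in $G_C$. It can thus be computed in polynomial time. The next lemma is the core of the proof.

\begin{lemma}[Most Outer Routes Reach a Given Client]\label{lem:key}
Let $C$ be a loose cluster. Then $\Out(C)$ has weight more than $1/8-2\eps$. For every $v\in C$, the outer routes $T$ with $v\notin R_C(T)$ have weight at most $4\eps$.
\end{lemma}

\begin{proof}
The first claim follows from Observation~\ref{obs:cluster}(3), applied to a set that shows $C$ to be loose.

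Write $g=g_C$. Call $S\subseteq C$ a \emph{core} if it is an inclusion-wise minimal nonempty set with $g(S)<2\eps$. As $C$ is loose, every core is a proper subset of $C$.

A set $A\subseteq C$ with $g(A)<\eps$ cannot split a core $S$. Indeed, if $S\cap A$ and $S\setminus A$ were both nonempty, then by the minimality of $S$ the edges between them would have capacity
\[
\tfrac12\bigl(g(S\cap A)+g(S\setminus A)-g(S)\bigr)>\tfrac12(2\eps+2\eps-2\eps)=\eps,
\]
and all these edges leave $A$.

Let $B$ be the union of the cores, and fix a core $S_u\ni u$ for each $u\in B$. Every nonempty set disjoint from $B$ has cut value at least $2\eps$, since otherwise it would contain a core. So if $v\notin B$, there is a flow of value $2\eps$ from $v$ to $B$ in $G_C$. Decompose it into paths, and let $\varphi_u$ be the amount ending at $u\in B$. If $v\in B$, use the one-vertex path, with $\varphi_v=2\eps$ and all other amounts zero. In both cases $\sum_u\varphi_u=2\eps$.

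Consider an outer route $T$ with $v\notin R_C(T)$. Choose $A$ with $v\in A\subseteq C\setminus V_T$ and $g(A)<\eps$. Less than $\eps$ of the flow ends outside $A$, so more than $\eps$ ends in $A$. If $u\in A\cap B$, then $S_u\subseteq A$, and hence $S_u$ misses $V_T$. Thus
\[
\sum_{u\in B:\ S_u\cap V_T=\emptyset}\varphi_u>\eps.
\]
Multiply by $z_T$ and sum over all such routes $T$. If $w$ is their total weight, Observation~\ref{obs:cluster}(3) gives
\[
\eps w\ \le\ \sum_{u\in B}\varphi_u\sum_{\substack{T\in\Out(C)\\ V_T\cap S_u=\emptyset}}z_T\ \le\ \sum_{u\in B}\varphi_u\,g(S_u)\ \le\ 4\eps^2.\qedhere
\]
\end{proof}

\begin{definition}[Bridge]
An outer route $T$ of a loose cluster $C$ is a \emph{bridge} of $C$ if $h_C\in R_C(T)$ and the inner routes of $C$ whose trace misses $R_C(T)$ have fractional cost at most $Z_C/16$.
\end{definition}

\begin{lemma}\label{lem:bridges}
The bridges of a loose cluster have weight at least $1/16$.
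\end{lemma}

\begin{proof}
For $T\in\Out(C)$, let $\ell(T)$ be the fractional cost of the inner routes whose trace misses $R_C(T)$. Fix a client in $V_{T'}\cap C$ for each inner route $T'$. If $T'$ is counted in $\ell(T)$, this client lies outside $R_C(T)$. By Lemma~\ref{lem:key},
\[
\sum_{T\in\Out(C)}z_T\,\ell(T)\le4\eps Z_C.
\]
So the outer routes with $\ell(T)>Z_C/16$ have weight at most $64\eps$; if $Z_C=0$ there are none. Those with $h_C\notin R_C(T)$ have weight at most $4\eps$. The remaining outer routes are bridges, and their weight is at least $1/8-2\eps-64\eps-4\eps=1/16$.
\end{proof}

\subsection{Rounding Algorithm}\label{sec:round}

Given a set $\mathcal S$ of routes, call a cluster $C$ \emph{successful} if $\mathcal S$ contains a fast route of $h_C$ and, in case $C$ is loose, also a bridge of $C$. Otherwise $C$ \emph{fails}.

\begin{lemma}\label{lem:sample}
If $Z>0$, one can find in polynomial time a set $\mathcal S$ of routes of total cost $c(\mathcal S)\le128Z$ such that $\sum_{C\text{ fails}}Z_C\le Z/16$.
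\end{lemma}

\begin{proof}
Include each route independently with probability $\min\{1,64z_T\}$. The expected cost is at most $64Z$, and a family of weight $w$ is missed with probability at most $e^{-64w}$. Let $I_C$ indicate that no fast route of $h_C$ is included. Let $I'_C$ indicate that $C$ is loose and none of its bridges is included. By Lemma~\ref{lem:bridges} and~\eqref{eq:sum}, the variable
\[
\Phi=\frac{c(\mathcal S)}{128Z}+\frac{16}{Z}\sum_CZ_C\,(I_C+I'_C)
\]
has expectation at most $1/2+16(e^{-32}+e^{-4})<1$. Each indicator is zero or a product over independent choices, so conditional expectations of $\Phi$ can be computed exactly. Fixing the choices one at a time, we find an outcome with $\Phi\le1$. It satisfies both bounds.
\end{proof}

Algorithm~\ref{alg:round} describes one round. Many clusters may choose the same bridge, and they then share one tour. In this way the bridge is paid for only once in Line~7.

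\begin{algorithm}[ht]
\caption{One round, for a fractional cover $z$ of $U$ of cost $Z>0$}\label{alg:round}
\begin{algorithmic}[1]
\State Compute the traces, the clusters and the bridges.
\State Compute $\mathcal S$ by Lemma~\ref{lem:sample} and add its routes to the solution.
\State Each successful solid cluster $C$ forms its own \emph{group}. Set $N_C=C$.
\State Each successful loose cluster $C$ chooses one of its bridges $T\in\mathcal S$. Set $N_C=R_C(T)$. Clusters that choose the same bridge form a group.
\For{each group $\mathcal G$}
\State Let $C^*\in\mathcal G$ minimize $\mu_C$. Put $j^*=\mu_{C^*}$ and $N=\bigcup_{C\in\mathcal G}N_C$.
\State Compute a closed walk through $N$ in the metric $c_{j^*}$ by Corollary~\ref{cor:atsp}.
\State Insert this walk at $h_{C^*}$ into a fast route of $h_{C^*}$ added in Line~2.
\EndFor
\State Set $N_C=\emptyset$ for each failed cluster, and put $U'=U\setminus\bigcup_CN_C$.
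\State For every cluster $C$, keep each $T\in\In(C)$ with $V_T\cap N_C=\emptyset$ and give it weight $z'_T=4z_T$. Return $U'$ and $z'$.
\end{algorithmic}
\end{algorithm}

Line~8 changes only the routes in the solution, not those in the fractional cover.

\paragraph{Feasibility}
Every successful cluster has $h_C\in N_C$, so the walk in Line~8 passes through $h_{C^*}$. The required fast route exists because $C^*$ is successful. Hence the round produces valid routes that visit all of $U\setminus U'$.

\begin{lemma}\label{lem:residual}
The weights $z'$ form a fractional cover of $U'$ of cost at most $Z/2$.
\end{lemma}

\begin{proof}
Let $v\in U'$ lie in the cluster $C$. The inner routes whose trace contains $v$ have weight more than $3/8$, by Observation~\ref{obs:cluster}(2). If $C$ fails, all of them are kept.

Otherwise $C$ is loose and $v\notin N_C=R_C(T)$, where $T$ is the chosen bridge. Choose $A$ with $v\in A\subseteq C\setminus V_T$ and $g_C(A)<\eps$. The same set shows that no vertex of $A$ lies in $N_C$. If the trace of an inner route $T'$ contains $v$ and meets $N_C$, then $Q_{T'}$ has an arc leaving $A$. Such routes have weight at most $g_C(A)<\eps$.

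In both cases the kept routes through $v$ have weight more than $3/8-\eps>1/4$ under $z$. So they have weight at least $1$ under $z'$.

Under $z$, the kept routes of failed clusters have fractional cost at most $Z/16$, by Lemma~\ref{lem:sample}. Successful solid clusters keep no route. A successful loose cluster keeps fractional cost at most $Z_C/16$, by the definition of a bridge. By~\eqref{eq:sum}, the cost of $z'$ is at most $4(Z/16+Z/16)=Z/2$.
\end{proof}

\paragraph{Approximation Guarantee}
It remains to bound the cost of the walks in Line~7.

\begin{lemma}\label{lem:cost}
The routes produced in one round have total cost at most $1376\,\alpha Z$.
\end{lemma}

\begin{proof}
For each group we exhibit a circulation $x$ as required by Corollary~\ref{cor:atsp}. If the group is a solid cluster $C$, take $x=f_C/\eps$. It satisfies the cut condition, and $c_{j^*}(x)\le Z_C/\eps$ by Observation~\ref{obs:cluster}(1).

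For a group $\mathcal G$ with bridge $T$, take
\[
x=\chi^T+\frac1\eps\sum_{C\in\mathcal G}f_C .
\]
Let $S\subseteq V$ separate two vertices of $N$. If $T$ has vertices on both sides of $S$, then $\chi^T(\delta^+(S))\ge1$. Otherwise we may assume, after replacing $S$ by its complement if necessary, that $S$ misses $T$. The set $S$ contains a vertex $v\in R_C(T)$ for some $C\in\mathcal G$. Since $v\in S\cap C\subseteq C\setminus V_T$, we get
\[
f_C(\delta^+(S))=g_C(S\cap C)\ge\eps.
\]
So $x(\delta^+(S))\ge1$ in both cases. We have $j^*\le\mu_C$ for all $C\in\mathcal G$, and Observation~\ref{obs:cluster}(1) gives
\[
c_{j^*}(x)\le c(T)+\frac1\eps\sum_{C\in\mathcal G}Z_C .
\]

The walk of a group is inserted into a route whose drone has index at most $\mu(h_{C^*})=j^*$. By monotonicity, this raises the cost of the route by at most $\alpha\,c_{j^*}(x)$. Each cluster belongs to at most one group, and each route of $\mathcal S$ is the bridge of at most one group. The total cost is therefore at most
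\[
c(\mathcal S)+\alpha\bigl(c(\mathcal S)+Z/\eps\bigr)\le(128+128+1120)\,\alpha Z.\qedhere
\]
\end{proof}

\begin{theorem}[Rounding]\label{thm:round}
Given an instance of the Route Cover Problem and a fractional cover of cost $Z$, a solution of cost at most $2752\,\alpha Z$ can be computed in deterministic polynomial time. In particular, the configuration LP has constant integrality gap for monotone directed metrics.
\end{theorem}

\begin{proof}
Apply Algorithm~\ref{alg:round} repeatedly, replacing $(U,z)$ by $(U',z')$, until the fractional cover has cost zero. Then add all its routes to the solution at no cost. By Lemmas~\ref{lem:residual} and~\ref{lem:cost}, all clients are visited, and the total cost is at most $1376\,\alpha\,(Z+Z/2+\cdots)=2752\,\alpha Z$.

For the running time, assume $Z>0$, and let $\zeta$ be the smallest positive value $z_Tc(T)$ in the original cover. Later covers consist of original routes with larger weights, so each has cost zero or at least $\zeta$. There are thus at most $\log_2(Z/\zeta)+1$ rounds. This is polynomial in the input length, and each round takes polynomial time.
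\end{proof}

Theorem~\ref{thm:round} does not use Lemma~\ref{lem:ktour}. Together with Lemmas~\ref{lem:reduce} and~\ref{lem:lp}, it gives the ratio $6\gamma\cdot2752\,\alpha$ for Route Cover and for non-preemptive delivery. By Theorem~\ref{thm:preempt}, the same schedule is within twice this ratio of the preemptive optimum. We have proved the following.

\begin{theorem}[Asymmetric Min-Sum CD]\label{thm:main}
For returning unit-capacity drones with monotone directed metrics, both preemptive and non-preemptive Min-Sum CD have a polynomial-time $O(1)$-approximation algorithm. So does the multi-depot heterogeneous ATSP with monotone costs. The algorithms are deterministic apart from their calls to the algorithm of Lemma~\ref{lem:ktour}.
\end{theorem}

\section{Open Routes and Non-monotone Travel Times}\label{sec:hard}

With symmetric travel times, the requirement to return changes the optimum by at most a factor of $2$. With asymmetric travel times, it decides whether the problem can be approximated.

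\begin{theorem}[Open Routes]\label{thm:open}
Suppose that the drones need not return. For every polynomial $p$ with nonnegative integer coefficients, it is NP-hard to approximate Asymmetric Min-Sum CD within a factor of $2^{p(|X|)}$, with or without preemption. This holds even if all travel times are one directed metric divided by one of two speeds.
\end{theorem}

\begin{proof}
Take a CNF formula with $a$ variables and clauses $K_1,\dots,K_b$. The locations are a depot for each variable, a vertex for each clause, and a \emph{lane} $(\lambda,0),\dots,(\lambda,b)$ for each literal $\lambda$. Put $B=a(3b+2)$ and $M=2^{p(|X|)}B+1$. Create the following arcs.
\begin{itemize}
\item Arcs of length $1$ lead from the depot of each variable $y$ to $(y,0)$ and $(\neg y,0)$, and from $(\lambda,i-1)$ to $(\lambda,i)$ for all $\lambda$ and $i$.
\item Arcs of length $M$ lead from $(\lambda,i-1)$ to $K_i$ and from $K_i$ to $(\lambda,i)$, for each literal $\lambda$ of $K_i$.
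\item All other arcs have length $M^2$.
\end{itemize}
Use the shortest-path metric. Each depot holds a slow drone of speed $1$ and a fast drone of speed $M$. Each location other than a depot holds a package whose source and destination coincide, so it must be visited.

Given a satisfying assignment, send each slow drone along the lane of the false literal of its variable. Send the fast drone along the lane of the true literal, with a detour through every clause that contains this literal. They take time $b+1$ and at most $2b+1$, respectively. All locations are visited, at cost at most $B$.

Conversely, take a schedule of cost less than $M$, and expand its flights into shortest paths. No drone uses an arc of length $M^2$, and no slow drone uses an arc of length $M$. Hence each drone visits at most one vertex of each layer $\{(\lambda,i):\lambda\text{ a literal}\}$. There are $2a$ drones and $2a$ vertices in a layer. So each drone visits exactly one of them, and no two drones visit the same one. A slow drone cannot change lanes, so it occupies one whole lane of its variable. Make the literal of that lane false. The vertex $K_i$ is entered by a fast drone from some $(\lambda,i-1)$ with $\lambda\in K_i$. This lane has no slow drone, so $\lambda$ is true.

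Thus the optimum is at most $B$ if the formula is satisfiable, and at least $M$ otherwise.
\end{proof}

\begin{observation}
Without monotonicity, the problem has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$, even for returning drones and symmetric travel times.
\end{observation}

\begin{proof}
This is the standard reduction from Set Cover; compare~\cite{GMNR}. Given sets $S_1,\dots,S_k$, create a depot for each set and a location that must be visited for each element. To define $d_j$, map $r_j$ to $0$, the elements of $S_j$ to $1/2$, and all other locations to $k+1$, and take distances on the real line. A cover by $q$ sets gives a schedule of cost at most $q$. In a schedule of cost $q\le k$, drone $j$ visits only elements of $S_j$, and pays at least $1$ if it visits any. This gives a cover by at most $q$ sets. If $q>k$, take all sets. The claim follows from the hardness of Set Cover~\cite{DS}.
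\end{proof}

\section{Conclusion}\label{sec:concl}

For drones that return to their depots, a constant-factor approximation for collaborative delivery needs neither symmetric nor proportional travel times. An ordering of the drones by speed is enough. Our constant is very large, and we have not tried to optimize it. It would be interesting to know whether the ratio can be brought close to that of ATSP, as has been done for identical vehicles~\cite{CT}. Another question is whether the compact relaxation with one circulation per drone also has constant integrality gap.

\end{document}
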